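# Computing minimal answers without redundancy is hard at the second step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson has given a method which builds the minimal answers of a disjunctive deductive database one predicate at a time. The method is complete, and it is non-redundant, meaning that each partial answer it generates lies within some minimal answer. It is shown that for every method with these properties, in whatever order it adds predicates, computing the set of its partial answers of length two is $\Sigma_3^P$-hard for stratified databases and $\Sigma_2^P$-hard for non-recursive positive databases. Both levels are optimal, and so is the length, since the first step needs only an NP oracle. For searches which expand each node in polynomial time, independently of other branches, an oracle one level lower is insufficient even when dead ends of polynomial size are tolerated, unless the polynomial hierarchy collapses. After Johnson's compilation the third step is still $\Sigma_2^P$-hard. Applications are given to two of his open questions.

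## Introduction

The rules of a disjunctive deductive database have the form
$$A_1\wedge\dots\wedge A_h\wedge\lnot A_{h+1}\wedge\dots\wedge\lnot A_{h+r}\to B_1\vee\dots\vee B_k ,$$
so the information it holds may be indefinite. An answer is a set of predicates whose disjunction is true in every intended model, and the informative answers are the minimal ones.

Methods based on resolution reach minimal answers by way of non-minimal ones. Johnson [Jo03] avoids this by adding one predicate at a time, and checking at each stage that the partial answer can still be extended to a minimal answer. For a single predicate this check is $\Sigma_2^P$-complete, and hence at the same level as ordinary query answering. Johnson asks how his method compares in efficiency with methods that omit the check.

One might hope that a careful choice of the next predicate would keep every step at the level of query answering. Proving the check hard in general would not rule this out. A method chooses its own partial answers, and has to reach each minimal answer in only one order, so it might never meet a hard instance (cf. Example 1.6).

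The closest earlier work concerns minimal transversals of hypergraphs, which is the case in which the models are listed explicitly. There, extending a prescribed set is NP-complete, but is polynomial for sets of bounded size [Bo98]; its parameterised complexity is determined in [Bl22]. A prescribed order of output can also cause hardness [JYP88]. Exponential lower bounds for particular selection heuristics are proved in [Ho26]. Bounds allowing arbitrary choices are known for pivoting in clique enumeration [Co22], and for duality tests that branch on variables [El26].

Lower bounds for all algorithms, under exponential time hypotheses, are given in [Ko26, Ma26]. They use hypergraphs of superpolynomial size in which a minimal transversal is either small or encodes a satisfying assignment, a gap similar in spirit to ours. All of these explicit problems become easy with an NP oracle. Problems about minimal sets at higher levels of the polynomial hierarchy are known in abduction [Ei97], but there the hypothesis to be tested is part of the input.

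In this paper we show that no choice of partial answers avoids the difficulty. Given a formula $\Phi$ with prefix $\exists\forall\exists$, we construct in polynomial time a stratified database with distinguished predicates $H_i^0,H_i^1$ ($i\le n$) such that:

- if $\Phi$ is true, then some minimal answer has the form $\{H_1^{e_1},\dots,H_n^{e_n}\}$;
- if $\Phi$ is false, then no minimal answer contains two predicates $H_i^e,H_j^f$ with $i\ne j$.

Any two predicates of the answer in the first case therefore reveal the truth of $\Phi$. By [Bo98], no such gap can be NP-hard for explicitly listed models unless P = NP.

The obstacle is that the second statement concerns all minimal answers, including the many that mention auxiliary predicates of the reduction. We overcome it by arranging that any two of the relevant models which disagree on some coordinate contain between them enough free workspace to build a third.

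Section 1 defines the methods considered and gives the upper bounds. Section 2 introduces the workspace, and Section 3 applies it to stratified databases. In Section 4 we obtain the same gap, one level lower, without negation or recursion, using time-stamps borrowed from distributed computing. Sections 5 and 6 deal with compilation and the first order level. Section 7 treats two questions from [Jo03], and Section 8 concludes.

## §1. Minimal answers

In this section we fix terminology, and describe what any non-redundant method has to compute.

**1.1 Notation.** A database $T$ is a finite set of rules of the above form, with $k>0$, in a finite propositional language $\mathcal L$. Its size is $|T|$. It is *positive* iff it has no negative literals, and *non-recursive* iff $\mathcal L$ can be ordered so that in each rule the predicates of the body precede those of the head.

All our databases are *stratified*. That is, each predicate has a level, and in each rule the head predicates share a level $\alpha$ (the level of the rule), the positive body predicates have level at most $\alpha$, and the negated predicates have level less than $\alpha$.

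A set $M\subseteq\mathcal L$ is a *perfect model* iff, for each $\alpha$, its part at level $\alpha$ is minimal among the sets which, together with its lower part, satisfy the rules of level $\alpha$. Perfect models coincide with disjunctive stable models [Pr91]. For positive databases they are the minimal models.

We write $\Delta_{k+1}^P$ for polynomial time with a $\Sigma_k^P$ oracle.

**1.2 Definition.** A set $\mathcal A\subseteq\mathcal L$ is an *answer* iff it meets every perfect model. A *private model* for $A\in\mathcal A$ is a perfect model $M$ with $M\cap\mathcal A=\{A\}$. An answer is minimal (under inclusion) iff each of its predicates has a private model.

**1.3 Theorem** [Mi82; Jo03, Theorem 1.5]. The predicates that occur in minimal answers are exactly those that occur in perfect models.

**1.4 Definitions.**

**(a)** An *opening* for $T$ is a collection of two-element subsets of $\mathcal L$ such that each of them lies within a minimal answer, and each minimal answer with at least two predicates contains one of them.

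**(b)** A *stepwise method* associates with $T$ a finite rooted tree. Each node carries a set of predicates, its *partial answer*, and possibly other data. The root carries $\emptyset$, and the partial answer of a child properly contains that of its parent.

**(c)** The method is *complete* iff every minimal answer is the partial answer of some node. A node other than the root is *dead* iff its partial answer lies within no minimal answer. The method is *non-redundant* iff no node is dead.

**(d)** The method *runs with* a given oracle iff, using that oracle and in time polynomial in $|T|$, the root can be computed from $T$, and the list of children of any node can be computed from $T$ and that node.

If a complete non-redundant method adds one predicate at a time, then its partial answers of length two form an opening. This is so however the method is computed and however widely it branches. In particular it applies to the verified states of [Jo03], and to any pruning of them that preserves completeness.

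A search which branches on whether to include or exclude a predicate also falls under (b), once each chain of exclusions is contracted.

**1.5 Proposition.** For stratified databases there is a complete non-redundant stepwise method, adding one predicate at a time, which runs with a $\Sigma_3^P$ oracle. For positive databases a $\Sigma_2^P$ oracle suffices. In both cases the children of the root can be computed with an NP oracle.

**Proof.** Compute one perfect model $M$ by minimising each level in turn, which needs only an NP oracle. Let the children of the root be the sets $\{A\}$ with $A\in M$. Every answer meets $M$, and by Theorem 1.3 no such child is dead.

For any other node $\mathcal P$, take as children all sets $\mathcal P\cup\{A\}$ ($A\notin\mathcal P$) that lie within a minimal answer. To test this, guess the minimal answer $\mathcal A$, and ask which of the sets $\mathcal A$ and $\mathcal A-\{A'\}$ are answers. These questions are in $\Pi_2^P$, since perfect models can be recognised in coNP. For positive databases they are in coNP, since every model contains a minimal model. ∎

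**1.6 Example.** Given $T$, add the rule $F\vee F'$, where $F,F'$ are new, and insert $F'$ into the body of every original rule. The minimal answers become $\{F,F'\}$ and the sets $\{F\}\cup\mathcal A$, where $\mathcal A$ is a minimal answer in $T$.

Testing a given pair of predicates is then exactly as hard as before. But if $M$ is any perfect model of $T$, then $\{F,F'\}$ and the pairs $\{F,A\}$ ($A\in M$) form an opening, and this is found with an NP oracle.

## §2. Registers and exchange

We first isolate a property of perfect models that produces the gap, and then give the rules that will provide it.

**2.1 Quantified formulas.** Let $\varphi$ be a conjunction of clauses, each with at most three literals, and let $X=\{x_1,\dots,x_n\}$. A formula $\Phi$ has *type 3* iff it is of the form $\exists X\forall Y\exists Z\,\varphi$, and *type 2* iff it is of the form $\exists X\forall Y\lnot\varphi$. Truth is $\Sigma_3^P$-complete for the former and $\Sigma_2^P$-complete for the latter [St77, Wr77].

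Let $W\subseteq\{0,1\}^n$ be the set of assignments to $X$ that make the rest of $\Phi$ true, so that $\Phi$ is true iff $W\neq\emptyset$. We write $u^{(i)}$ for $u$ with its $i$th bit changed. We shall assume that
$$u\in W\ \Longrightarrow\ u_1=u_2=1\ \text{ and }\ u^{(i)}\notin W\text{ for every }i\le n. \tag{$*$}$$

To arrange this, replace $W$ by the set of strings $11uu$ with $u\in W$. For type 3, add the corresponding unit clauses and equivalences to $\varphi$. For type 2, put the statement "the assignment is not of the form $11uu$, or $\varphi(u,Y)$ holds" into clausal form, adding the usual defining variables to $Y$. By first adding unused variables to $X$, we may also make $n$ exceed any given constant.

**2.2 Definition.** Let $T$ have among its predicates $B$ and $U_i^e$ ($i\le n$, $e\in\{0,1\}$). A perfect model is *good* iff it omits $B$. We say that $T$ *represents* $W$ iff

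**(i)** each good model $M$ contains exactly one of $U_i^0,U_i^1$ for each $i$, and so determines a string $u(M)\in\{0,1\}^n$;

**(ii)** the strings $u(M)$, for $M$ good, are exactly those outside $W$; and

**(iii)** if $W=\emptyset$, and $M,M'$ are good with $u(M)_i\ne u(M')_i$, then there is a good model $N\subseteq M\cup M'$ with $u(N)=u(M)^{(i)}$.

**2.3 Definition.** Let $\mathcal H$ be a set of new predicates $H_i^e$ ($i\le n$, $e\in\{0,1\}$), placed at a new top level. Form $T^+$ by adding to $T$ all the rules
$$U_i^e\to H_i^e,\qquad B\to H_i^e .$$
A *selection* is a subset of $\mathcal H$ containing at most one of $H_i^0,H_i^1$ for each $i$. For $u\in\{0,1\}^n$, let $\mathcal A_u$ be the selection $\{H_i^{1-u_i}\mid i\le n\}$.

**2.4 Lemma.** Suppose that $T$ represents $W$.

**(a)** If $u\in W$, then $\mathcal A_u$ is a minimal answer in $T^+$.

**(b)** If $W=\emptyset$, then a selection and a minimal answer in $T^+$ have at most one predicate in common.

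**Proof.** Each perfect model $M$ of $T$ extends to exactly one perfect model $M^+$ of $T^+$, and there are no others. If $M$ is good, then the predicates added are the $H_i^{u(M)_i}$. Otherwise the whole of $\mathcal H$ is added.

**(a)** If $M$ is not good, then $M^+\supseteq\mathcal A_u$. If $M$ is good, then $u(M)\ne u$ by 2.2(ii), so $M^+$ meets $\mathcal A_u$. Thus $\mathcal A_u$ is an answer. By $(*)$ and 2.2(ii), for each $i$ there is a good model $M$ with $u(M)=u^{(i)}$, and $M^+$ is then private for $H_i^{1-u_i}$.

**(b)** Suppose that a minimal answer $\mathcal A$ contains $H_i^e$ and $H_j^f$, where $i\ne j$. Let $M^+$ and $M'^+$ be their respective private models. Neither contains all of $\mathcal H$, so $M$ and $M'$ are good, and
$$u(M)_i=e,\qquad u(M)_j=1-f,\qquad u(M')_i=1-e .$$

Let $N$ be given by 2.2(iii). Each bit of $u(N)$ agrees with that of $u(M)$ or that of $u(M')$, so $N^+\subseteq M^+\cup M'^+$. Hence $N^+\cap\mathcal A\subseteq\{H_i^e,H_j^f\}$. But $u(N)_i=1-e$ and $u(N)_j=1-f$, so $N^+$ contains neither predicate. This contradicts the fact that $\mathcal A$ is an answer. ∎

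To obtain 2.2(iii) we give each coordinate two copies of a workspace. The value of the coordinate determines which copy is in use, and every predicate of the other copy is made true.

**2.5 Definition.** Let $V$ be a finite set of *fields*. The database $\mathrm{REG}(V)$ consists of the following rules, for $i\le n$, $v\in V$ and $e,t\in\{0,1\}$:

**(R1)** $U_i^0\vee U_i^1$

**(R2)** $R(i,e,v,0)\vee R(i,e,v,1)$

**(R3)** $U_i^{1-e}\to R(i,e,v,t)$.

A *configuration* $(u,\rho)$ consists of a string $u\in\{0,1\}^n$ and *registers* $\rho_i:V\to\{0,1\}$ for $i\le n$. Let $K(u,\rho)$ consist of the predicates
$$U_i^{u_i},\qquad R(i,u_i,v,\rho_i(v)),\qquad R(i,1-u_i,v,0),\qquad R(i,1-u_i,v,1)$$
for all $i\le n$ and $v\in V$. A *move at $i$* changes $u_i$, replaces $\rho_i$ by any register whatever, and leaves everything else fixed.

**2.6 Lemma.**

**(a)** The minimal models of $\mathrm{REG}(V)$ are the sets $K(u,\rho)$.

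**(b)** If $(u^*,\rho^*)$ results from $(u,\rho)$ by a move at $i$, and $(u',\rho')$ is any configuration with $u'_i\ne u_i$, then $K(u^*,\rho^*)\subseteq K(u,\rho)\cup K(u',\rho')$.

**Proof (a).** Each $K(u,\rho)$ is a model. Every model contains one of them: choose $u$ using (R1), choose $\rho$ using (R2), and apply (R3). These sets all have the same size, so each is minimal.

**(b)** The predicates with index other than $i$ lie in $K(u,\rho)$. Put $e=u_i$. The remaining predicates of $K(u^*,\rho^*)$ are $U_i^{1-e}$, all of the $R(i,e,v,t)$, and some of the $R(i,1-e,v,t)$. The first two kinds lie in $K(u',\rho')$, since $u'_i=1-e$. The third kind lies in $K(u,\rho)$. ∎

## §3. Stratified databases

In this section $\Phi=\exists X\forall Y\exists Z\,\varphi$. An assignment $y$ to $Y$ *refutes* $u$ iff $\varphi(u,y,Z)$ is unsatisfiable, so that $u\notin W$ iff some $y$ refutes $u$.

Each register will hold an assignment to $Y$, and a model will be good when some register refutes $u$. We test this with the saturation technique of [Ei95]. Its advantage here is that a successful test leaves the same predicates behind, whichever register succeeded.

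**3.1 Definition.** The database $T_3(\Phi)$ consists of $\mathrm{REG}(Y)$ and the following rules, for $i\le n$, $z\in Z$, $e,t\in\{0,1\}$ and each clause $\gamma$ of $\varphi$:

**(S1)** $G(i,z,0)\vee G(i,z,1)$

**(S2)** $U_i^e\wedge \mathrm{false}(\gamma,i,e)\to S$

**(S3)** $S\to G(i,z,t)$

**(S4)** $\lnot S\to B$.

Here $\mathrm{false}(\gamma,i,e)$ has one conjunct for each literal of $\gamma$. If the literal is falsified by giving its variable the value $t$, then the conjunct is $U_j^t$, $R(i,e,v,t)$ or $G(i,z,t)$, according as the variable is $x_j$, $v\in Y$ or $z\in Z$.

The predicates of $\mathrm{REG}(Y)$ have level 0. Level 1 is the set $\mathcal G$ consisting of $S$ and all the $G(i,z,t)$. The predicate $B$ has level 2.

**3.2 Lemma.** $T_3(\Phi)$ represents $W$.

**Proof.** By Lemma 2.6(a), the level 0 part of a perfect model is some $K(u,\rho)$. Fix this part, and call a subset of $\mathcal G$ *closed* iff together with $K(u,\rho)$ it satisfies (S1)–(S3). Then $\mathcal G$ is closed, and by (S3) it is the only closed set containing $S$.

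The body of (S2) can hold only when $e=u_i$. In that case its level 0 conjuncts hold iff $u$ and $\rho_i$ falsify all the $X$- and $Y$-literals of $\gamma$.

Suppose that some $\rho_i$ refutes $u$. By (S1), any closed set contains $\{G(i,z,\zeta(z))\mid z\in Z\}$ for some assignment $\zeta$. Since $(u,\rho_i,\zeta)$ falsifies a clause, the set contains $S$. Thus $K(u,\rho)\cup\mathcal G$ is the only perfect model with this level 0 part, and it is good.

Suppose that no $\rho_i$ refutes $u$. For each $i$ choose $\zeta_i$ so that $(u,\rho_i,\zeta_i)$ satisfies $\varphi$. The predicates $G(i,z,\zeta_i(z))$ then form a closed proper subset of $\mathcal G$. Hence every perfect model with this level 0 part omits $S$ and contains $B$.

The good models are therefore the sets $K(u,\rho)\cup\mathcal G$ in which some register refutes $u$. This gives 2.2(i) and (ii). For (iii), let $M=K(u,\rho)\cup\mathcal G$. Since $W=\emptyset$, some $y$ refutes $u^{(i)}$. The move at $i$ which writes $y$ into the register yields a good model $N$, and $N\subseteq M\cup M'$ by Lemma 2.6(b). ∎

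Lemmas 2.4 and 3.2 give the gap.

**3.3 Theorem.** The stratified database $T_3(\Phi)^+$ can be computed from $\Phi$ in polynomial time, and has just one negative literal. If $\Phi$ is true, then some selection of size $n$ is a minimal answer. If $\Phi$ is false, then every selection has at most one predicate in common with each minimal answer.

We can now prove the lower bound. Part (b) shows that it survives two substantial weakenings of non-redundancy.

**3.4 Theorem.**

**(a)** Computing an opening for a stratified database is $\Sigma_3^P$-hard: the truth of $\Phi$ can be decided in polynomial time from any opening for $T_3(\Phi)^+$.

**(b)** Suppose that a complete stepwise method for stratified databases runs with a $\Sigma_2^P$ oracle, and that either

- **(i)** for some constant $r\ge2$, each partial answer with at least $r$ predicates has at least two predicates in common with some minimal answer; or
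- **(ii)** for some polynomial $p$, each dead node has at most $p(|T|)$ descendants.

Then $\Sigma_3^P=\Delta_3^P$.

**Proof (a).** By Theorem 3.3, the opening contains a selection iff $\Phi$ is true.

**(b)** In case (ii) put $r=2$. We may assume that $n\ge r$. Apply the method to $T=T_3(\Phi)^+$, and generate the children of every node with fewer than $r$ predicates. Such nodes have depth less than $r$, so only polynomially many nodes are generated. *Mark* a generated node iff its partial answer is a selection with at least $r$ predicates.

If $u\in W$, then by completeness some node carries $\mathcal A_u$. The first node on the path to it with at least $r$ predicates is marked. If $W=\emptyset$, then a marked node has at most one predicate in common with each minimal answer, and in particular is dead.

In case (i), therefore, $\Phi$ is true iff some node is marked.

In case (ii), search the subtree of each marked node until it is exhausted or more than $p(|T|)$ descendants have been found. Accept iff some search exceeds this bound, or meets a node carrying $\mathcal A_u$ with $u\in W$. The latter is a question for the oracle. If $\Phi$ is true, then one of these events occurs at the marked node on the path above. If $\Phi$ is false, then all marked nodes are dead and neither event occurs.

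In both cases we have decided a $\Sigma_3^P$-complete problem in polynomial time with a $\Sigma_2^P$ oracle. ∎

Notice that (ii) holds whenever a depth-first traversal of the tree produces the minimal answers with polynomial delay, since nothing is output below a dead node. Thus, unless the hierarchy collapses, no selection rule and no pruning test can give such a search polynomial delay, even if it may ask at unit cost whether any given set is an answer.

## §4. Positive databases

In this section $\Phi=\exists X\forall Y\lnot\varphi$, so that $u\notin W$ iff $\varphi(u,Y)$ is satisfiable.

Without negation, $B$ has to be derived from positive evidence of failure. The condition "no register holds a solution for $u$" has exponentially many cases. Intermediate predicates would shorten it, but they would also record which registers failed, and a move could then require predicates absent from both of the given models.

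We therefore let each register keep a snapshot of $u$, taken at its last move, and require only the newest snapshot to be accurate. The order of the moves is recorded by a pair of bits for each pair of registers. These devices come from distributed computing, where they appear as handshake bits [Pe83], bounded time-stamps [Is93] and snapshots stored with each update [Af93].

**4.1 Definition.** Let $V=X\cup Y\cup\{s_1,\dots,s_n\}$. Given a configuration $(u,\rho)$ and $i<j$, write $i\succ j$ ("$i$ is newer") if $\rho_i(s_j)=\rho_j(s_i)$, and $j\succ i$ otherwise. The configuration is *legal* iff

**(L1)** each $\rho_i$, restricted to $X\cup Y$, satisfies $\varphi$;

**(L2)** there are no $i,j,k$ with $i\succ j\succ k\succ i$; and

**(L3)** $\rho_i(x_j)=u_j$ whenever $j=i$ or $i\succ j$.

**4.2 Lemma.**

**(a)** A string $u$ occurs in a legal configuration iff $u\notin W$.

**(b)** If $(u,\rho)$ is legal and $u^{(i)}\notin W$, then some move at $i$ leads to a legal configuration.

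**Proof (a)** ($\to$). By (L2), $\succ$ is a linear order. Let $i$ be its newest element. By (L3), $\rho_i$ agrees with $u$ on the whole of $X$, and by (L1), $\varphi(u,Y)$ is satisfiable.

($\leftarrow$). Suppose that $(u,y)$ satisfies $\varphi$. Let every register hold $(u,y)$, with every $s_j$ equal to 0. Then $i\succ j$ iff $i<j$, and the configuration is legal.

**(b)** Choose $y$ so that $(u^{(i)},y)$ satisfies $\varphi$, and write $(u^{(i)},y)$ into register $i$. Set its field $s_j$ to $\rho_j(s_i)$ for $j>i$, and to $1-\rho_j(s_i)$ for $j<i$.

Now $i\succ j$ for all $j\ne i$, and the order among the other registers is unchanged. Thus (L1) and (L2) hold, as does (L3) for register $i$. For a register $k\ne i$ we no longer have $k\succ i$, so (L3) does not mention $u_i$. Its remaining requirements held before the move and are unaffected by it. ∎

**4.3 Definition.** Any failure of (L1), (L2) or (L3) is exhibited by a *violation*: a list of at most six equations $\rho_i(v)=t$, concerning at most three registers, and at most one equation $u_j=t$. The list describes a falsified clause, a cycle of length three, or an inaccurate field that (L3) requires to be accurate.

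For each violation, and each choice of a bit $e_i$ for every register $i$ that it concerns, form a set $\kappa$ of predicates as follows. An equation $\rho_i(v)=t$ contributes $U_i^{e_i}$ and $R(i,e_i,v,t)$. An equation $u_j=t$ contributes $U_j^t$. Let $\mathcal F$ be the collection of these sets, and put
$$T_2(\Phi)=\mathrm{REG}(V)\cup\{\textstyle\bigwedge\kappa\to B\mid\kappa\in\mathcal F\}.$$

There are $O(n^3+n|\varphi|)$ sets in $\mathcal F$, each of size at most nine. If $\kappa\subseteq K(u,\rho)$, then $e_i=u_i$ for the registers concerned, and so the equations of the violation hold. Conversely, if they hold, then the choice $e_i=u_i$ gives $\kappa\subseteq K(u,\rho)$. Thus $(u,\rho)$ is legal iff $K(u,\rho)$ contains no member of $\mathcal F$.

**4.4 Theorem.**

**(a)** $T_2(\Phi)$ represents $W$. Hence the non-recursive positive database $T_2(\Phi)^+$ has the gap described in Theorem 3.3.

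**(b)** Computing an opening for a non-recursive positive database is $\Sigma_2^P$-hard.

**(c)** If a complete stepwise method for such databases runs with an NP oracle and satisfies 3.4(b)(i) or (ii), then $\Sigma_2^P=\Delta_2^P$.

**Proof.** Place $B$ at level 1. By Lemma 2.6(a) and the preceding remark, the good models of $T_2(\Phi)$ are the sets $K(u,\rho)$ with $(u,\rho)$ legal. Condition 2.2(i) is clear, 2.2(ii) is Lemma 4.2(a), and 2.2(iii) follows from Lemmas 4.2(b) and 2.6(b). Lemma 2.4 now gives (a).

Parts (b) and (c) follow exactly as in Theorem 3.4, membership of $W$ being now decidable with an NP oracle. ∎

## §5. Compilation

In [Jo03, §5] the database is divided into an extensional part, consisting of disjunctions of extensional predicates, and an intensional part. The latter is compiled into a set COMP of *int-total weakly cyclic covers*, which we take to be the minimal ones. Given COMP, a set fails to be an answer iff some member of COMP has a completion passing certain polynomial-time tests [Jo03, §§5.5, 5.8]. Being an answer is then in coNP, and the method of Proposition 1.5 runs with a $\Sigma_2^P$ oracle.

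Since COMP may be exponentially large, one might hope that it absorbs the extra cost of non-redundancy. We show that it does not, even when there is a single intensional predicate.

**5.1 Definition.** Let $\Phi$, $V$ and $\mathcal F$ be as in Section 4, and let $\mathcal F'$ consist of $\mathcal F$ and the sets $\{U_i^0,U_i^1\}$. Introduce predicates $D$ and $E_\kappa$ ($\kappa\in\mathcal F'$). The extensional part of $T_c(\Phi)$ consists of the fact $D$, the rules (R1) and (R2), and

**(C1)** $U_i^e\vee R(i,e,v,t)$ for all $i,e,v,t$;

**(C2)** $E_\kappa\vee A$ for all $\kappa\in\mathcal F'$ and $A\in\kappa$.

The only intensional predicate is $B$, and its rules are $D\wedge\lnot E_\kappa\to B$ for $\kappa\in\mathcal F'$.

For these rules, [Jo03, Definition 5.2] says that a consistent set of literals is an int-total weakly cyclic cover iff either it contains $B$ and, for each $\kappa$, one of $D,\lnot E_\kappa$, or it contains $\lnot B$, $\lnot D$ and some $E_\kappa$. Thus COMP consists of
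$$\{B,D\},\qquad \{B\}\cup\{\lnot E_\kappa\mid\kappa\in\mathcal F'\},\qquad \{\lnot B,\lnot D,E_\kappa\}\ \ (\kappa\in\mathcal F'),$$
and can be written down in polynomial time.

**5.2 Lemma.** Put $\mathcal B_u=\{B\}\cup\{U_i^{1-u_i}\mid i\le n\}$.

**(a)** If $u\in W$, then $\mathcal B_u$ is a minimal answer in $T_c(\Phi)$.

**(b)** If $W=\emptyset$, then no minimal answer contains $U_i^e$ and $U_j^f$ with $i\ne j$.

**Proof.** Let $\mathcal E$ consist of $D$ and all the $E_\kappa$. The good models are the minimal models of the extensional part that contain $\mathcal E$. Consider a set $M_0\cup\mathcal E$, where $M_0$ is disjoint from $\mathcal E$. It satisfies (C2), and $E_\kappa$ can be removed without violating (C2) iff $\kappa\subseteq M_0$. So it is good iff $M_0$ is a minimal model of (R1), (R2) and (C1) which contains no member of $\mathcal F'$.

Such an $M_0$ contains exactly one of $U_i^0,U_i^1$ for each $i$, as does any subset of it satisfying (R1). On sets of this kind (C1) is equivalent to (R3). The good models are therefore the sets $K(u,\rho)\cup\mathcal E$ with $(u,\rho)$ legal. As in Theorem 4.4, $T_c(\Phi)$ represents $W$.

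Note also that an answer which omits $B$ contains all the predicates of some extensional rule. Otherwise the remaining extensional predicates would form a model of the extensional part, and would contain a minimal one.

**(a)** A model which is not good contains $B$. A good model $M$ has $u(M)\ne u$, and so meets $\mathcal B_u$. A good model with string $u^{(i)}$ is private for $U_i^{1-u_i}$. Finally, $\mathcal B_u-\{B\}$ contains no extensional rule, and so is not an answer.

**(b)** A minimal answer which omits $B$ is an extensional rule, and none of these contains both predicates. Suppose then that a minimal answer $\mathcal A$ contains $B$, $U_i^e$ and $U_j^f$. The private models $M,M'$ of $U_i^e,U_j^f$ are good, and their strings differ at $i$. The model $N\subseteq M\cup M'$ given by 2.2(iii) omits both predicates, and so misses $\mathcal A$. This is a contradiction. ∎

**5.3 Theorem.** Suppose that methods are given COMP as part of their input, and that its size is counted in $|T|$.

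**(a)** For any complete non-redundant method adding one predicate at a time, computing the set of partial answers of length three is $\Sigma_2^P$-hard.

**(b)** If a complete stepwise method runs with an NP oracle and satisfies 3.4(b)(ii), then $\Sigma_2^P=\Delta_2^P$.

**Proof.** Any three predicates of a set $\mathcal B_u$ include some $U_i^e,U_j^f$ with $i\ne j$. By Lemma 5.2 we may therefore repeat the proof of Theorem 3.4 for $T_c(\Phi)$, taking $r=3$ and using subsets of the sets $\mathcal B_u$ in place of selections. ∎

## §6. The first order level

For a function-free first order database, answers are sets of ground atoms, and are defined by the ground instances of the rules. The bounds of Section 3 hold here even when only the data vary. No pre-processing of the rules alone can therefore remove them.

**6.1 Theorem.** There is a fixed stratified set $\Pi$ of function-free rules such that the gap of Theorem 3.3, and hence Theorem 3.4, holds for the databases $\Pi\cup\Delta$, where $\Delta$ is a set of ground facts.

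**Proof.** The constants are $0$, $1$ and the variables of $\varphi$. Let $\Delta$ record the sort of each constant (bit, $X$, $Y$ or $Z$) and which bits are opposite. For each clause, padded to three literals by repetition, include a fact $cl(v_1,t_1,v_2,t_2,v_3,t_3)$ listing its variables and their falsifying values.

Regard the indices of the predicates of $T_3(\Phi)^+$ as arguments, identifying $i$ with $x_i$. Each rule scheme other than (S2) becomes a first order rule, in which every variable is guarded by an atom giving its sort. The scheme (S2) becomes the 27 rules
$$U(i,e)\wedge cl(v_1,t_1,v_2,t_2,v_3,t_3)\wedge J_1\wedge J_2\wedge J_3\to S,$$
where each $J_k$ is one of $U(v_k,t_k)$, $R(i,e,v_k,t_k)$ and $G(i,v_k,t_k)$.

Delete the ground instances whose bodies contain a false extensional atom. An ill-sorted atom then occurs in no head, so the instances whose bodies contain one may be deleted too. What remains is $T_3(\Phi)^+$ with some true facts inserted into its bodies. The minimal answers are thus those of $T_3(\Phi)^+$, together with the singletons from $\Delta$. ∎

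## §7. Masks and reduced databases

We now turn to two of the questions in [Jo03, §9]. A *minimal answer mask* is a collection of subsets of $\mathcal L$ such that each minimal answer lies within one of them. Question 3(v) asks for the complexity of recognising masks.

**7.1 Corollary.** For stratified databases, deciding whether two given predicates lie in a common minimal answer is $\Sigma_3^P$-complete, and recognising masks is $\Pi_3^P$-complete, even for collections of two sets. For non-recursive positive databases the two problems are $\Sigma_2^P$-complete and $\Pi_2^P$-complete respectively.

**Proof.** For the upper bounds, guess a minimal answer as in Proposition 1.5. By $(*)$ and Lemma 2.4, $H_1^0$ and $H_2^0$ lie in a common minimal answer of $T_3(\Phi)^+$ (respectively $T_2(\Phi)^+$) iff $\Phi$ is true. Equivalently, the sets $\mathcal L-\{H_1^0\}$ and $\mathcal L-\{H_2^0\}$ form a mask iff $\Phi$ is false. ∎

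Question 6 concerns *cyclic states*, which are sequences $((A_i,\mathcal C_i)\mid i\le r)$ of predicates and cyclic strong covers. A state is extended by enlarging its covers and appending further pairs. We use three facts from [Jo03, Theorem 2.6(a) and Proposition 3.5]:

- States of length one are verified.
- The predicates $A_i$ of a complete state form a minimal answer.
- Conversely, a minimal answer with private models $M_i$ gives a complete state in which $\mathcal C_i=\{\lnot A\mid A\in M_i\}\cup(\mathcal L-M_i)$.

The question is whether the complete extensions of a verified state $\mathcal S$ can be characterised by the complete states of a reduced database $T[\mathcal S]$. We take this to require at least the following. If a predicate of $\mathcal L$ is not one of the $A_i$ of $\mathcal S$, then it is one of the $A_i$ in some complete extension of $\mathcal S$ iff it is one of the $A_i$ in some complete state of $T[\mathcal S]$.

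**7.2 Corollary.** Unless $\Sigma_3^P=\Delta_3^P$, no stratified database $T[\mathcal S]$ with this property can be computed from $T$ and $\mathcal S$ in polynomial time, even with a $\Sigma_2^P$ oracle and even for states of length one.

**Proof.** In $T=T_3(\Phi)^+$ let $\mathcal C=\{\lnot H_1^0,\lnot U_1^0,U_1^1\}$. This is a strong cover, since no rule has its head contained in $\mathcal C$. It is cyclic, by the tree formed from the rules $U_1^0\to H_1^0$ and $U_1^0\vee U_1^1$. So $\mathcal S=((H_1^0,\mathcal C))$ is a verified state.

If $u\in W$, then the private model of $H_1^0$ found in Lemma 2.4(a) contains $U_1^0$ and omits $U_1^1$. Hence $\mathcal A_u$ gives a complete extension of $\mathcal S$ involving $H_2^0$. If $W=\emptyset$, then by Lemma 2.4(b) there is no such extension.

By Theorem 1.3, $\Phi$ is therefore true iff $H_2^0$ belongs to a perfect model of $T[\mathcal S]$. This is a $\Sigma_2^P$ question. ∎

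## §8. Conclusions and open questions

For stratified, for positive and for compiled databases, a complete stepwise method avoids redundancy at the price of exactly one level of the polynomial hierarchy above query answering. In the first two cases the whole price is due as soon as a second predicate is chosen. The cost of verification in [Jo03] is thus a consequence of the guarantee that the method offers, and cannot be removed by a better choice of partial answers.

We end with some remarks and questions.

**1.** Our bounds concern openings, and searches in which a node is expanded independently of other branches. They do not apply to algorithms that consult the answers already output. Nor do they apply to finding a single minimal answer, which can be done with a $\Sigma_2^P$ oracle by deleting predicates from $\mathcal L$. Can an algorithm of some other kind list all minimal answers with polynomial delay and polynomial space, using $\Sigma_2^P$ queries of polynomial length?

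**2.** Theorem 5.3 needs partial answers of length three. Is computing an opening already $\Sigma_2^P$-hard when COMP is given?

**3.** Theorem 4.4 holds under any semantics in which the answers of a positive database are its classical positive consequences. This includes the possible model semantics and the disjunctive well-founded semantics discussed in [Jo03, §7]. Does negation raise the cost of an opening under these semantics, as it does for perfect models?
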